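# Uniform linear programs for Sparsest Cut on graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braun, Pokutta and Roy showed that polynomial-size linear programs cannot approximate SparsestCut within $2-\varepsilon$, even over supply graphs of treewidth $2$. In their model a single program has to serve all supply graphs, whereas the known polynomial-size programs with factor $2$ for larger treewidth are built from a tree decomposition of the input. We show that the decomposition is not needed. For all $k$ and $\varepsilon>0$, a fixed level of the Sherali–Adams hierarchy has integrality gap at most $2+\varepsilon$ on every supply graph of treewidth $k$, with arbitrary demands. Hence the threshold for uniform polynomial-size programs is exactly $2$ for every $k\ge2$. The best previous explicit factor at a fixed level was doubly exponential in $k$.

## 1 Introduction

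A linear program for a class of graphs is *uniform* if its constraints depend only on the number of vertices, so that the graph enters through the objective alone. Braun, Pokutta and Roy [BPR15] give small uniform LPs for Matching, IndependentSet and VertexCover on graphs of bounded treewidth. They also study $\mathsf{SparsestCut}(n,k)$, whose instances comprise all supply graphs on $[n]$ of treewidth at most $k$. They prove that no polynomial-size LP achieves a factor below $2$ for it, and describe this as matching the $2$-approximation of Gupta, Talwar and Witmer [GTW13].

The two bounds, however, belong to different models. The program of [GTW13] has variables for certain sets of $O(k\log n)$ vertices, chosen from a tree decomposition. It is therefore not a formulation of $\mathsf{SparsestCut}(n,k)$, and including all such sets makes its size quasi-polynomial. The uniform LPs of [BPR15] do not apply either, because the demands need not respect any tree decomposition.

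So does a polynomial-size LP for SparsestCut lose anything in approximation factor by not knowing the supply graph? We show that the loss can be made arbitrarily small.

**Theorem 1.1.** *For every $k\ge1$ and $\varepsilon>0$ there is an $R=R(k,\varepsilon)$ such that, for all $n$, level $R$ of the Sherali–Adams hierarchy is an LP formulation of $\mathsf{SparsestCut}(n,k)$ with factor $2+\varepsilon$ and size $O(n^R)$. Consequently, for every $k\ge2$, the infimum of the factors achieved by polynomial-size formulations is exactly $2$.*

### Related Work

The closest precursor is the work of Chlamtáč, Krauthgamer and Raghavendra [CKR10], who bound the gap of level $k+3$ by $2^{2^{O(k)}}$. They show that their rounding can lose a factor exponential in $k$, and raise the possibility that another rounding gives an absolute constant.

Absolute constants have since been obtained from sets whose size grows with $n$ [GTW13, CMV21, CKM+21]. The smallest such sets, in [CMV21], have size $O(k\log n/\log\log n)$.

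The metric relaxation is also uniform. Its gap is at most $2$ for $k=2$ [CJLV08], but it is $\Omega(\log k)$ in general [LR99]. It was recently shown to be bounded by an unspecified function of $k$ [Ope26]. That proof, like ours, uses the Markov flow theorem of [CKR10] and keeps a bounded list of earlier bags.

The source of our factor $2$ is the inequality for conditionally independent bits from [GTW13]. Our nested random shifts follow Baker [Bak94] and Dvořák and Sereni [DS19]. The hierarchy of slowly changing events is inspired by factorization forests [Sim90] and by the decomposition of nonhomogeneous Markov chains [Bla45, Son08].

### Contribution

*Rounding with bounded memory.* We round a Sherali–Adams solution while remembering only boundedly many bags (Theorem 3.1). The distribution on each bag is preserved exactly, and every pair of vertices keeps almost half of its separation probability, however small that probability is.

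*The uniform LP threshold.* For $k\ge3$, Theorem 1.1 supplies the upper bound matching [BPR15] in their own model. Before, no factor independent of $k$ was known there at polynomial size. Our bound on $R$ is of Ackermann type, so the result concerns the expressive power of LPs and gives no faster algorithm.

| Source | Factor | Sherali–Adams level | Size as a uniform LP |
|---|---|---|---|
| [CKR10] | $2^{2^{O(k)}}$ | $k+3$ | polynomial |
| [GTW13] | $2$ | $O(k\log n)$ | quasi-polynomial |
| [CMV21] | $2$ | $O(k\log n/\log\log n)$ | quasi-polynomial |
| Theorem 1.1 | $2+\varepsilon$ | $R(k,\varepsilon)$ | polynomial |
| [BPR15], lower bound | $2-\varepsilon$ | any LP | superpolynomial |

**Table 1.** Formulations of $\mathsf{SparsestCut}(n,k)$ for fixed $k\ge2$ and $\varepsilon>0$.

### Outline

Section 2 fixes the model and states the two results we quote. Section 3 describes the rounding, and Section 4 analyzes it. Section 5 derives the formulation.

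## 2 Preliminaries

We identify cuts with vectors $x\in\{0,1\}^n$ and write $\chi(\cdot)$ for indicators. In a rooted tree, every node counts as its own ancestor, and $s^-$ is the parent of $s$. If $\rho$ is an ancestor of $s$, then $[\rho,s]$ is the path from $\rho$ down to $s$.

### 2.1 SparsestCut and its LP formulations

**Definition 2.1 ($\mathsf{SparsestCut}(n,k)$, [BPR15]).** This minimization problem has

- **instances:** nonnegative capacities $c$ and demands $d$ on the pairs from $[n]$, where the support of $c$ has treewidth at most $k$;
- **feasible solutions:** all $x\in\{0,1\}^n$;
- **measure:** the ratio of $\operatorname{cap}(x)=\sum_{i<j}c_{ij}\chi(x_i\ne x_j)$ to $\operatorname{dem}(x)=\sum_{i<j}d_{ij}\chi(x_i\ne x_j)$.

The optimum $\mathrm{OPT}$ is taken over cuts with $\operatorname{dem}(x)>0$.

An *LP formulation with factor $\alpha$* consists of a polyhedron and a point of it for each cut, both independent of the instance. For every instance there must be affine functions $\widehat{\operatorname{cap}}$ and $\widehat{\operatorname{dem}}$ that agree with $\operatorname{cap}$ and $\operatorname{dem}$ at these points and satisfy
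$$\widehat{\operatorname{dem}}\ge0,\qquad \widehat{\operatorname{cap}}\ge\frac{\mathrm{OPT}}{\alpha}\,\widehat{\operatorname{dem}}$$
on the whole polyhedron. Its *size* is the number of inequalities. This is [BPR15, Definition 4.1] with guarantees $C=\mathrm{OPT}/\alpha$ and $S=\mathrm{OPT}$.

**Theorem 2.2 ([BPR15, Theorem 6.1]).** *For $\alpha<2$, the problem $\mathsf{SparsestCut}(n,2)$ has no LP formulations of polynomial size with factor $\alpha$.*

### 2.2 The Sherali–Adams hierarchy

A point $\mu$ of the polytope $\mathrm{SA}_R(n)$ [SA90] gives a probability distribution $\mu_U$ on $\{0,1\}^U$ for each $U\subseteq[n]$ with $|U|\le R$, and these distributions agree on intersections. The polytope has $O(n^R)$ inequalities.

We write $\widetilde{\mathbb P}$ and $\widetilde{\mathbb E}$ for probabilities and expectations in these local distributions, possibly extended by independent auxiliary randomness. Suppose that $g_0,\dots,g_r$ are $0/1$-valued, and any three of them together involve at most $R$ coordinates. Induction on $r$ gives
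$$\widetilde{\mathbb P}[g_0\ne g_r]\le\sum_l\widetilde{\mathbb P}[g_l\ne g_{l+1}].\tag{1}$$

### 2.3 Markov chains with few states

A finite Markov chain $Z_0,\dots,Z_r$, not necessarily homogeneous, defines a layered network with arc capacities $\mathbb P[Z_l=\sigma,Z_{l+1}=\sigma']$. The chain is *symmetric* if its layers have fixed-point-free involutions that together preserve its law.

**Theorem 2.3 ([CKR10, Theorem 4.4]).** *For every $w\ge2$ there is a $C(w)$ with the following property. Consider a symmetric chain with at most $w$ states per layer, whose first and last layers are $\{0,1\}$. Every flow in its network from the initial state $0$ to the final state $1$ has value at most $C(w)\,\mathbb P[Z_0=0,Z_r=1]$.*

We use the dual form.

**Corollary 2.4.** *For every $w$ there is a $K\ge1$ with the following property. Let $Z_0,\dots,Z_r$, $r\ge1$, be a Markov chain with at most $w$ states per layer, and let $f,g$ be $0/1$-valued functions on its first and last layers. Then there are $0/1$-valued functions $\psi_0=f,\psi_1,\dots,\psi_r=g$ with*
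$$\sum_l\mathbb P[\psi_l(Z_l)\ne\psi_{l+1}(Z_{l+1})]\le K\,\mathbb P[f(Z_0)\ne g(Z_r)].$$

*Proof.* Let $b$ be an independent uniform bit, and put $K=\max\{1,C(2w)\}$. The chain
$$f(Z_0)\oplus b,\ (Z_0,b),\ \dots,\ (Z_r,b),\ g(Z_r)\oplus b$$
is symmetric. By Theorem 2.3 and max-flow min-cut, its states can be labeled $0$ or $1$ so that the expected number of steps from label $0$ to label $1$ is at most $\frac K2\mathbb P[f(Z_0)\ne g(Z_r)]$. We may take each state of the two outer layers to be its own label.

The first and last labels are both uniform, so steps from $1$ to $0$ have the same expected number. Fix the value of $b$ with fewer expected changes, and add $b$ to all labels modulo $2$. Deleting the second and the penultimate label does not increase the number of changes, and gives the $\psi_l$. ∎

## 3 Rounding with bounded memory

**Theorem 3.1.** *For every $k\ge1$ and $\varepsilon>0$ there is an $R$ with the following property. Let $\mu\in\mathrm{SA}_R(n)$, and let $T$ be a tree decomposition of width at most $k$ of a graph on $[n]$, with bags $B_s$. Then there is a random $x\in\{0,1\}^n$ whose restriction to every bag $B_s$ has law $\mu_{B_s}$, such that*
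$$\mathbb P[x_i\ne x_j]\ge\frac1{2+\varepsilon}\,\widetilde{\mathbb P}[x_i\ne x_j]\qquad\text{for all }i,j.$$

We sample the bags from the root downwards, remembering some earlier ones. Memory is discarded only at the start of a *buffer*. This is a long stretch in which the process forgets everything except the remaining memory and a few slowly changing events.

Two features let one rounding handle separation probabilities of all magnitudes. The speed at which an event changes is measured relative to its own probability. Also, the memory is noisy, so conditioning on it cannot make a likely state arbitrarily unlikely.

Root $T$, and attach for each $i\in[n]$ a new leaf with bag $\{i\}$. Put $w=2^{k+1}$ and take $K$ from Corollary 2.4. **In Sections 3 and 4, constants in $O(\cdot)$ depend only on $w$.**

The rounding has two parameters: a number $L\ge1$, and a number $\eta$ such that $1/\eta\ge2w$ is an integer. Set
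$$\gamma=\eta/L,\qquad N(h)=\big\lceil 8Kw^5(w/\eta)^h\gamma^{-3}\big\rceil.$$

### 3.1 Tracks and blocks

Let $X_s$ be the assignment on $B_s$, and let $\Omega_s$ be the support of $\mu_{B_s}$, so that $|\Omega_s|\le w$. The *mass* of $A\subseteq\Omega_s$ is $m(A)=\widetilde{\mathbb P}[X_s\in A]$.

**Definition 3.2 (Tracks).** A *track* along a path of $T$ assigns a set $A_s\subseteq\Omega_s$ to each node $s$ of the path. We also write $A_s$ for the bit $\chi(X_s\in A_s)$. The *cost* of the track is $\sum\widetilde{\mathbb P}[A_s\ne A_{s'}]$, summed over the edges $ss'$ of the path. We write $\operatorname{cost}_J$ for the cost on a subpath $J$.

Let $\mathcal T(\rho,s)$ be the family of nonempty $A\subseteq\Omega_\rho$ that begin a track along $[\rho,s]$ of cost at most $\gamma m(A)$. The path $[\rho,s]$ is *$p$-stable* if $\mathcal T(\rho,s)$ has $p$ pairwise disjoint members.

The family $\mathcal T(\rho,s)$ can only shrink as $s$ moves down.

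**Definition 3.3 (Blocks).** A *block of level $p$* is either a single node, or a subtree $Q$ with the following property: for some ancestor $\rho$ of its root, there are $p$ pairwise disjoint sets that lie in $\mathcal T(\rho,s)$ for every $s\in Q$.

The whole tree is a block of level $1$, as the full sets $\Omega_s$ form tracks of cost $0$. A block of level $w+1$ must be a single node.

### 3.2 Choosing the memory

The following recursion starts with $T$ at level $1$. It assigns to every node $s$ a block that *owns* $s$, and a set $\Sigma(s)$ of ancestors of $s$.

To process a block $Q$ of level $p$ with root $r$, put $\Sigma_Q=\Sigma(r^-)\cup\{r\}$, or $\Sigma_Q=\emptyset$ if $r$ is the root of $T$. Every node $s$ owned by $Q$ receives $\Sigma(s)=\Sigma_Q$. If $Q$ is a single node, it owns that node. Otherwise proceed as follows.

1. **Zones.** The first zone consists of $r$ and all $s\in Q$ for which $[r,s]$ is $(p+1)$-stable. Remove it, and repeat in every remaining component, starting from the root of that component. The *depth* of a zone is the number of zones above it.
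2. **Buffer zones.** Let $N=N(|\Sigma_Q|)$, and draw a uniform residue $\omega$ modulo $(N+1)/\eta$. A zone is a *buffer zone* if its depth plus $\omega$ is congruent to one of $0,\dots,N$. The nodes of these zones are the *buffer nodes* of $Q$, and $Q$ owns them.
3. **Recursion.** Split every other zone, with root $\rho$ say, into the maximal subtrees on which $\mathcal T(\rho,\cdot)$ is constant. These are blocks of level $p+1$. Process all of them from the top down.

From now on, "block" means a block of this recursion. Any two blocks are nested or disjoint. Given $Q$, each of its nodes becomes a buffer node of $Q$ with probability at most $\eta$.

**Lemma 3.4.**

1. *Suppose $\rho$ is not the root of $T$, and every node of $[\rho,s]$ is owned by a block rooted in $[\rho,s]$. Then $\Sigma(s)\supseteq\Sigma(\rho^-)\cup\{\rho\}$.*
2. *We have $\Sigma_Q\subseteq\Sigma(s)$ for all $s\in Q$, and $\Sigma(s)\subseteq\Sigma(s^-)\cup\{s\}$ for all non-root $s$.*
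3. *There is an $H=H(w,\eta,L)$ with $|\Sigma(s)|\le H$ for all $s$.*

*Proof.* For (1), let $r$ be the root of the owner of $s$, so that $\Sigma(s)=\Sigma(r^-)\cup\{r\}$. Either $r=\rho$, or induction applies to $[\rho,r^-]$.

The first part of (2) follows from (1), since the owners of the nodes of $Q$ lie inside $Q$. For the second part, let $Q$ own $s$. If $s$ is the root of $Q$, equality holds. Otherwise $s^-\in Q$, and $\Sigma(s)=\Sigma_Q\subseteq\Sigma(s^-)$.

For (3), we find nondecreasing bounds $H_p(h)\ge h$ on $|\Sigma(s)|$ in blocks $Q$ of level $p$ with $|\Sigma_Q|\le h$. Take $H_{w+1}(h)=h$. For $p\le w$, walk upwards from $s$ until meeting a buffer node of $Q$ or leaving $Q$. The walk visits at most $(N(h)+1)/\eta$ zones, and at most $2^w$ blocks of level $p+1$ in each. Hence we may define $H_p(h)$ by applying $g\mapsto H_{p+1}(g+1)$ to $h$ a total of $2^w(N(h)+1)/\eta$ times. Put $H=H_1(0)$. ∎

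### 3.3 Sampling the cut

For each non-root node $\rho$, extend the local distributions by a noisy copy $Y_\rho$ of $X_{\rho^-}$. With probability $1-\eta$ it equals $X_{\rho^-}$, and otherwise it is a uniform element of $\Omega_{\rho^-}$. The noise is independent for different $\rho$. Write $Y_\Sigma=(Y_\rho)_{\rho\in\Sigma}$ and
$$M_s=(X_s,Y_{\Sigma(s)}).$$
We assume $R\ge3(k+1)(H+1)$, so that any three of the $M_s$ have a joint local distribution. Given any values of the bags,
$$\text{each value of }Y_\Sigma\text{ has probability at least }(\eta/w)^{|\Sigma|}.\tag{2}$$

Sample $M_s$ at the root from its local distribution. At every other node, sample $M_s$ from its local distribution conditioned on $M_{s^-}$, using fresh randomness. We write $\mathbb P$ and $\mathbb E$ for this process.

By induction, each pair $(M_{s^-},M_s)$ has the same law under $\mathbb P$ and $\widetilde{\mathbb P}$. In particular, adjacent nodes agree on their common variables. Each $x_i$ occurs on a subtree, and so does each $Y_\rho$ by Lemma 3.4(2). Thus these variables are well defined, and $x$ has the required law on every bag. Along every path of $T$, in either direction, the $M_s$ form a Markov chain.

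## 4 Separation of a demand pair

Fix $i\ne j$. Let $u,v$ be their leaves, let $\Gamma$ be the path from $u$ to $v$, and let $t$ be its highest node. Choose a cheapest track $\phi$ along $\Gamma$ with $\phi_u=x_i$ and $\phi_v=x_j$, and let $\delta$ be its cost. Neither $\phi$ nor $\delta$ depends on the rounding. Both $\widetilde{\mathbb P}[x_i\ne x_j]$ and $\mathbb P[x_i\ne x_j]$ are at most $\delta$, so we may assume $\delta>0$.

Put $L^+=(w/\eta)^H/\gamma$. Call the choice of $L$ and of the shifts *good* if

- **(G1)** no $A\subseteq\Omega_t$ satisfies $L\delta<m(A)<L^+\delta$;
- **(G2)** for every block $Q\ni t$, neither $t$ nor an end of the path $\Gamma\cap Q$ is a buffer node of $Q$.

Let $\beta$ be the cost of $\phi$ on those edges whose ends are both buffer nodes.

**Proposition 4.1.** *For every good choice,*
$$\widetilde{\mathbb P}[x_i\ne x_j]\le2\,\mathbb P[x_i\ne x_j]+2\beta+O(\eta\delta).$$

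We fix a good choice until Section 4.4. The plan is to interpolate between $x_i$ and $x_j$ by a sequence of bits. Each step will change almost as often under $\mathbb P$ as under $\widetilde{\mathbb P}$, while the expected number of changes under $\mathbb P$ will be at most about $2\,\mathbb P[x_i\ne x_j]$.

### 4.1 The skeleton

By (G2), the node $t$ is owned by the block $\{t\}$. Let
$$Q_1\supset\dots\supset Q_e=\{t\},\qquad e\le w+1,$$
be the blocks that contain $t$ and own a node of $\Gamma$. Nodes of $\Gamma$ owned by $Q_a$ have *rank* $a$. By (G2), the leaves $u,v$ are not among them, and we give these rank $0$. The ranked nodes form the *skeleton*.

A skeleton node other than $u,v$ lies in $Q_a$ exactly when its rank is at least $a$. Hence ranks are nondecreasing from $u$ to $t$, and nonincreasing from $t$ to $v$.

A *buffer* of rank $a<e$ is a maximal subpath of $\Gamma$ owned by $Q_a$. Let $p$ be the level of $Q_a$, and let $N=N(|\Sigma_{Q_a}|)$. By (G2), a buffer avoids $t$, and both of its neighbors on $\Gamma$ lie in $Q_a$. It therefore descends through $N+1$ zones. Their roots delimit $N$ edge-disjoint subpaths of the buffer, none of which is $(p+1)$-stable.

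Next we associate tracks with $Q_a$. Take $\rho$ and the $p$ disjoint sets from Definition 3.3, with masses $m_1\le\dots\le m_p$. The $l$-th set has tracks of cost at most $\gamma m_l$ from $\rho$ to both ends of $\Gamma\cap Q_a$. Use one of them from $t$ down to its end, and the other on the rest of $\Gamma\cap Q_a$. This gives a track $A^l$ along $\Gamma\cap Q_a$.

By (1), each bit $A^l_s$ differs from the indicator of the $l$-th set at $\rho$ with probability at most $\gamma m_l$. Using (1) also at the edge where we switch tracks, and $w\gamma\le1/2$, we get
$$\operatorname{cost}(A^l)\le2\gamma m_l,\qquad m(A^l_s)\le2m_l,\qquad m\Big(A^l_s\setminus\bigcup_{l'<l}A^{l'}_s\Big)\ge\frac{m_l}2.\tag{3}$$
These are the *tracks of rank $a$*. The tracks of rank $e$ are the singletons of $\Omega_t$, ordered by mass, and they also satisfy (3).

A track $A^l$ is *light* if $m_l\le2L\delta$, and *heavy* otherwise. There are $O(1)$ tracks. By (3) and (G1):

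- the light tracks have total cost $O(\eta\delta)$, and each of their sets has mass at most $4L\delta$;
- every heavy track has $m(A^l_t)>L\delta$, and hence $m_l\ge L^+\delta/2$.

### 4.2 Mixing in buffers

**Lemma 4.2.** *Suppose $[s,s']$ is not $(p+1)$-stable. Then there is a map $\pi\colon\Omega_s\to\Omega_s$ with at most $p$ values such that, for every state $\sigma$:*

1. *$m(\pi\sigma)\ge m(\sigma)$;*
2. *every track along $[s,s']$ whose first set separates $\sigma$ from $\pi\sigma$ costs at least $\gamma m(\sigma)/w^2$.*

*Proof.* Let $\kappa(A)$ be the least cost of a track along $[s,s']$ beginning with $A$. This function is invariant under complements, and subadditive under unions and intersections. Order $\Omega_s$ by increasing mass, breaking ties arbitrarily. Call $\sigma$ a *center* if it is the largest element of a set $A$ with $\kappa(A)\le\gamma m(\sigma)/w$.

Suppose $\sigma_1<\dots<\sigma_{p+1}$ were centers, with sets $A_1,\dots,A_{p+1}$. The sets $A_l\setminus\bigcup_{l'<l}A_{l'}$ are disjoint. The $l$-th one contains $\sigma_l$ and has $\kappa$ at most $\gamma m(\sigma_l)$. This would make the path $(p+1)$-stable, so there are at most $p$ centers.

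If $\sigma$ is not a center, there is a $\sigma'>\sigma$ such that every set separating the two has $\kappa>\gamma m(\sigma)/w^2$. Otherwise we could choose for each $\sigma'>\sigma$ a set containing $\sigma$ but not $\sigma'$, with $\kappa\le\gamma m(\sigma)/w^2$. The intersection of these sets would make $\sigma$ a center.

Repeat the step $\sigma\mapsto\sigma'$ until a center is reached, and call that center $\pi\sigma$. A set separating $\sigma$ from $\pi\sigma$ separates two consecutive states of this increasing sequence. ∎

For $s\in\Gamma$, let $z_s=\mathbb E[x_i\mid M_s]$. If $s'$ comes after $s$ on $\Gamma$, the Markov property gives $z_{s'}=\mathbb E[z_s\mid M_{s'}]$. Hence the *energy*
$$\mathcal E(J)=\mathbb E(z_s-z_{s'})^2=\mathbb Ez_s^2-\mathbb Ez_{s'}^2$$
of the subpath $J$ from $s$ to $s'$ is additive. Since $x_j$ is a function of $M_v$,
$$\mathcal E(\Gamma)=\mathbb E(x_i-z_v)^2\le\mathbb E(x_i-x_j)^2\le\delta.$$

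The next lemma finds a node in each buffer where $z_s$ is nearly described by the memory, the light tracks and $\phi$.

**Lemma 4.3.** *One can choose a node in every buffer so that the following holds. Call these nodes and $t$ the probes. For each probe $s$, of rank $a$ say, there is a function $\Delta_s\ge0$ of $M_s$ such that:*

1. *If $X_s$ lies in no light track of rank $a$, then $|z_s-\phi_s|\le\Delta_s+4w\gamma$.*
2. *For each light track $A$ of rank $a$ there is a function $q_{s,A}\in[0,1]$ of $Y_{\Sigma(s)}$ such that $|z_s-q_{s,A}|\le\Delta_s$ whenever $A$ is the first track of rank $a$ containing $X_s$.*

*Moreover, $\sum_s\mathbb E\Delta_s^2=O(\gamma^2\delta)$, where the sum is over all probes.*

*Proof.* Consider a buffer $I$ of rank $a$. Let $p$ be the level of $Q_a$, and put $h=|\Sigma_{Q_a}|$, $N=N(h)$ and $Y=Y_{\Sigma_{Q_a}}$. Throughout $I$ we have $M_s=(X_s,Y)$.

*Choice of the probe.* For $J\subseteq I$, let $\ell(J)$ be the sum of $\mathcal E(J)$, $\operatorname{cost}_J(\phi)$, and the costs on $J$ of the light tracks of rank $a$. The values $\ell(I)$ of all buffers sum to $O(\delta)$.

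By (3), the sum of $\ell(J)/\ell(I)+\sum_l\operatorname{cost}_J(A^l)/m_l$ over the $N$ unstable subpaths $J$ of $I$ is at most $1+2w\gamma\le2$, where $0/0=0$. So one of these subpaths, $J=[s,s']$, satisfies
$$\ell(J)\le\frac{2\ell(I)}N,\qquad\operatorname{cost}_J(A^l)\le\frac{2m_l}N\quad(1\le l\le p).\tag{4}$$
Take $s$ as the probe, and take $\pi$ from Lemma 4.2 for $J$.

*The values of $\pi$.* By (3), there is a state $\sigma_l\in\Omega_s$ of mass at least $m_l/(2w)$ for which $A^l$ is the first track containing it. For $l'\le l$, inequality (4) gives
$$\operatorname{cost}_J(A^{l'})\le2m_l/N<\gamma m(\sigma_l)/w^2.$$
So $A^{l'}_s$ does not separate $\sigma_l$ from $\hat\sigma_l:=\pi\sigma_l$. Hence $A^l$ is also the first track containing $\hat\sigma_l$. The states $\hat\sigma_1,\dots,\hat\sigma_p$ are therefore distinct, and they are all the values of $\pi$. Furthermore $m(\hat\sigma_l)\ge m_l/(2w)$.

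*The error $\Delta_s$.* Form the vector whose coordinates are $z_s$, $\phi_s$, and the bits $A_s$ of the light tracks of rank $a$. Let $\Delta_s$ be the Euclidean distance between its values at $(X_s,Y)$ and at $(\pi X_s,Y)$. By Lemma 4.2, the coordinate of a track $\psi$ contributes at most $w^3\operatorname{cost}_J(\psi)/\gamma$ to $\mathbb E\Delta_s^2$.

For the coordinate $z_s$, fix $\sigma$ and $y$ with $g:=|z_s(\sigma,y)-z_s(\pi\sigma,y)|>0$. Between these two values there is a threshold $\theta$ at distance at least $g/(2w)$ from all values of $z_s(\cdot,y)$.

Conditioned on $Y=y$, the bags along $J$ form a Markov chain with at most $w$ states per layer. Apply Corollary 2.4 to $\chi(z_s>\theta)$ and $\chi(z_{s'}>\theta)$. The first set of the resulting track $\psi$ separates $\sigma$ from $\pi\sigma$. Lemma 4.2, (2) and Markov's inequality give
$$\begin{aligned}
\Big(\frac\eta w\Big)^h\frac{\gamma m(\sigma)}{w^2}
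&\le\sum_{rr'\in J}\mathbb P[\psi_r\ne\psi_{r'},\,Y=y]\\
&\le K\,\mathbb P\Big[|z_s-z_{s'}|\ge\frac g{2w},\,Y=y\Big]\\
&\le\frac{4Kw^2}{g^2}\,\mathbb E\big[\chi(Y=y)(z_s-z_{s'})^2\big].
\end{aligned}$$
Multiply by $g^2$, use $\mathbb P[X_s=\sigma,Y=y]\le m(\sigma)$, and sum over $\sigma$ and $y$. Together with the other coordinates and (4), this yields
$$\mathbb E\Delta_s^2\le\frac{4Kw^5(w/\eta)^h}{\gamma}\,\ell(J)\le\gamma^2\ell(I).$$
For the probe $t$, let $\pi$ be the identity, let the $\hat\sigma_l$ be the states of $\Omega_t$, and put $Y=Y_{\Sigma(t)}$ and $\Delta_t=0$. The bound on $\sum_s\mathbb E\Delta_s^2$ follows.

*The two properties.* Both are trivial where $\Delta_s\ge1$. Where $\Delta_s<1$, the states $X_s$ and $\pi X_s$ agree on $\phi_s$ and on all light tracks of rank $a$.

If the first track containing $X_s$ is a light track $A^l$, then all earlier tracks are light too, and so $\pi X_s=\hat\sigma_l$. This proves (2) with $q_{s,A^l}=z_s(\hat\sigma_l,Y)$.

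If $X_s$ lies in no light track of rank $a$, then $\pi X_s=\hat\sigma_l$ for a heavy track $A^l$. By the noise bound (2), for every $y$,
$$\mathbb P[X_s=\hat\sigma_l,Y=y]\ge\Big(\frac\eta w\Big)^H\frac{L^+\delta}{4w}=\frac{\delta}{4w\gamma}.$$
On the other hand, $\mathbb E|z_s-\phi_s|=\mathbb P[x_i\ne\phi_s]\le\delta$. Hence $|z_s-\phi_s|\le4w\gamma$ at $(\hat\sigma_l,y)$, which proves (1). ∎

### 4.3 Interpolating between the two vertices

Order the light tracks by rank, and within each rank by index. The *type* $\tau_s$ of a skeleton node $s$ is the first light track $A$ that has rank at most that of $s$ and satisfies $X_s\in A_s$. If there is none, put $\tau_s=\bot$. In particular $\tau_u=\tau_v=\bot$.

Let $u=s_0,s_1,\dots,s_r=v$ list $u$, the probes and $v$ in their order on $\Gamma$.

We give each light track $A$ a label. Let $a$ be its rank. Fix a probe $s$ of rank $a$, and let $S_A$ be the event $\tau_s=A$. Let $g_A$ be the bit of $\phi$ at the first $s_l$ after $t$ with rank less than $a$. That node comes after $s$.

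For each value $y$ of $Y=Y_{\Sigma(s)}$, put
$$q=q_{s,A}(y),\qquad\nu_b=\mathbb P[S_A,\,Y=y,\,g_A=b]\quad(b=0,1).$$
Define $\lambda_A(y)=0$ if $q\nu_1\le(1-q)\nu_0$, and $\lambda_A(y)=1$ otherwise.

**Lemma 4.4.** $\ \mathbb P[S_A,\ x_i=g_A\ne\lambda_A]\le\frac12\mathbb P[S_A,\ x_i\ne g_A]+O(\eta\delta)$.

*Proof.* Given $M_s$ and $g_A$, the bit $x_i$ has mean $z_s$ by the Markov property. By Lemma 4.3 and Cauchy–Schwarz, replacing $z_s$ by $q_{s,A}$ changes either probability by at most
$$\mathbb E[\chi(S_A)\Delta_s]=O\big(\sqrt{L\delta\cdot\gamma^2\delta}\big)=O(\eta\delta).$$
After this replacement, the contributions of each $y$ to the two sides satisfy
$$\min\{q\nu_1,(1-q)\nu_0\}\le\sqrt{q(1-q)\nu_0\nu_1}\le\tfrac12\big(q\nu_0+(1-q)\nu_1\big).\qquad∎$$

For a skeleton node $s$, define
$$f_s=\begin{cases}\lambda_A&\text{if }\tau_s=A,\\ \phi_s&\text{if }\tau_s=\bot.\end{cases}$$
By Lemma 3.4(2), this is a function of $M_s$. We have $f_u=x_i$ and $f_v=x_j$.

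**Lemma 4.5.** *Consecutive skeleton nodes $s,s'$ satisfy $\mathbb P[f_s\ne f_{s'}]\ge(1-2\eta)\,\widetilde{\mathbb P}[f_s\ne f_{s'}]$.*

*Proof.* For adjacent nodes the two probabilities are equal, so assume they are not adjacent. Since $t$ is in the skeleton, one of them, say $s$, is an ancestor of the other. The rank of $s'$ is at most that of $s$, so $f_{s'}$ depends only on $X_{s'}$ and $Y_{\Sigma(s)}$.

Let $\rho$ be the child of $s$ towards $s'$. Every block containing $s$ contains the owner of $s$, and hence contains $t$. The nodes strictly between $s$ and $s'$ are not in the skeleton, so their owners do not contain $s$. By Lemma 3.4(1), all these nodes remember $Y_{\Sigma(s)}$ and $Y_\rho$.

Let $\xi=1-2f_s(Y_\rho,Y_{\Sigma(s)})\in\{-1,1\}$, where the noisy copy $Y_\rho$ takes the place of $X_s$. Then $\xi f_s$ is a function of $(M_s,M_\rho)$, and $\xi f_{s'}$ is a function of $(M_{s'^-},M_{s'})$. Each therefore has the same expectation under $\mathbb P$ and $\widetilde{\mathbb P}$, and
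$$\mathbb P[f_s\ne f_{s'}]\ge\mathbb E[\xi(f_{s'}-f_s)]=\widetilde{\mathbb E}[\xi(f_{s'}-f_s)].$$
In the local distribution, the noise in $Y_\rho$ is independent of $(f_s,f_{s'})$. When no noise is applied, $\xi(f_{s'}-f_s)=|f_{s'}-f_s|$. Otherwise it is at least $-|f_{s'}-f_s|$. ∎

Say that a *return* occurs at $s_l$ if $f_{s_l}\ne x_i=f_{s_{l+1}}$. Returns occur only at probes. The number of changes in the sequence $f_{s_0},\dots,f_{s_r}$ is exactly
$$\chi(x_i\ne x_j)+2\cdot\#\{\text{returns}\}.\tag{5}$$

**Lemma 4.6.** *The expected number of returns is at most $\frac12\mathbb P[x_i\ne x_j]+O(\eta\delta)$.*

*Proof.* Call a return at $s_l$ *untyped* if $\tau_{s_l}=\bot$, and *typed* otherwise.

*Untyped returns.* For $0<l<r$, let $E_l$ be the event that $\tau_{s_l}=\bot$ and $f_{s_{l+1}}\ne f_{s_l}$. It requires one of the following:

- the bit of $\phi$ or of a light track changes between $s_l$ and $s_{l+1}$;
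- $X_{s_{l+1}}$ lies in a light track $A$, and $s_{l+1}$ is the first probe whose rank is at least that of $A$.

Hence $\sum_l\mathbb P[E_l]=O(L\delta)$. The event $E_l$ is determined by $M_{s_l}$ and $M_{s_{l+1}}$. By the Markov property, Lemma 4.3(1) and Cauchy–Schwarz, the expected number of untyped returns is
$$\sum_l\mathbb E\big[\chi(E_l)\,|z_{s_l}-\phi_{s_l}|\big]\le\sum_l\mathbb E\big[\chi(E_l)(\Delta_{s_l}+4w\gamma)\big]=O\big(\sqrt{L\delta\cdot\gamma^2\delta}+\gamma L\delta\big)=O(\eta\delta).$$

*Typed returns.* Let $D$ count all changes of the bits of light tracks along their paths. Then $\mathbb ED=O(\eta\delta)$. A typed return at $s_l$ requires such a change between $s_l$ and $s_{l+1}$, or a change of rank. So there are at most $D+2w+2$ typed returns, and outcomes with $D\ge1$ contribute $O(\eta\delta)$.

Now suppose $D=0$. If $\tau_t=\bot$, then all types are $\bot$. If $\tau_t=A$ has rank $a$, then the $s_l$ of rank at least $a$ have type $A$, and all others have type $\bot$. Thus, when $D=0$:

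- $S_A$ holds exactly when $\tau_t=A$, so the events $S_A$ are disjoint;
- there is at most one typed return, and it occurs exactly when $S_A$ and $x_i=g_A\ne\lambda_A$ hold for some $A$;
- if $S_A$ holds and $x_i\ne g_A$, then either $x_i\ne x_j$ or an untyped return occurs.

By Lemma 4.4, the expected number of typed returns is therefore at most
$$\tfrac12\sum_A\mathbb P[S_A,\ x_i\ne g_A]+O(\eta\delta)\le\tfrac12\mathbb P[x_i\ne x_j]+O(\eta\delta).\qquad∎$$

*Proof of Proposition 4.1.* By (1) and Lemma 4.5, the expected number of changes of $f$ along the whole skeleton is at least $(1-2\eta)\widetilde{\mathbb P}[x_i\ne x_j]$.

Inside a buffer, $f$ changes only when $\phi$ or a light track does. The expected number of changes inside buffers is thus at most $\beta+O(\eta\delta)$. Replacing each buffer by its probe removes at most twice the number of changes inside it. By (5) and Lemma 4.6,
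$$(1-2\eta)\,\widetilde{\mathbb P}[x_i\ne x_j]\le2\,\mathbb P[x_i\ne x_j]+2\beta+O(\eta\delta).$$
The claim follows since $\widetilde{\mathbb P}[x_i\ne x_j]\le\delta$. ∎

### 4.4 Removing the additive error

*Proof of Theorem 3.1.* Given $\eta$, put $L_1=1$ and $L_{b+1}=L_b^+$. Draw $L$ uniformly from $L_1,\dots,L_{1/\eta}$, draw the shifts, and sample $x$ as in Section 3.3. One value of $R$, depending only on $k$ and $\eta$, suffices for all these choices of $L$.

Fix $i\ne j$. The intervals $(L_b\delta,L_{b+1}\delta)$ are disjoint, so (G1) fails with probability at most $2^w\eta$. At each level at most one block contains $t$, and it is determined before its shift is drawn. So (G2) fails with probability at most $3w\eta$. Likewise, every node is a buffer node with probability at most $w\eta$, so $\beta$ has mean at most $w\eta\delta$.

Averaging Proposition 4.1 and using $\widetilde{\mathbb P}[x_i\ne x_j]\le\delta$, we find that this rounding separates $i$ and $j$ with probability at least
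$$\tfrac12\widetilde{\mathbb P}[x_i\ne x_j]-C_0\eta\delta,$$
where $C_0$ depends only on $w$.

Consider also the rounding of [CKR10], which samples each $X_s$ given $X_{s^-}$ alone. It too has the required law on every bag. By Corollary 2.4 and the minimality of $\phi$, it separates $i$ and $j$ with probability at least $\delta/K$.

Use this second rounding with probability $\varepsilon'=\varepsilon/(2+\varepsilon)$, and the first one otherwise. If $\eta\le\varepsilon'/(C_0K)$, the mixture separates $i$ and $j$ with probability at least
$$\frac{1-\varepsilon'}2\,\widetilde{\mathbb P}[x_i\ne x_j]-C_0\eta\delta+\frac{\varepsilon'\delta}K\ \ge\ \frac{\widetilde{\mathbb P}[x_i\ne x_j]}{2+\varepsilon}.$$
The mixture does not depend on the pair $i,j$, and $\eta$ depends only on $k$ and $\varepsilon$. ∎

## 5 A small uniform LP for SparsestCut

*Proof of Theorem 1.1.* Take $R$ from Theorem 3.1. The formulation is as follows.

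- **Polyhedron.** Use $\mathrm{SA}_R(n)$.
- **Feasible solutions.** Represent a cut by the point masses on its restrictions.
- **Instances.** Put $\widehat{\operatorname{cap}}(\mu)=\sum_{i<j}c_{ij}\widetilde{\mathbb P}[x_i\ne x_j]$ and $\widehat{\operatorname{dem}}(\mu)=\sum_{i<j}d_{ij}\widetilde{\mathbb P}[x_i\ne x_j]$.

These functions are linear, nonnegative and exact on cuts. Given an instance and $\mu\in\mathrm{SA}_R(n)$, apply Theorem 3.1 to a tree decomposition of the supply graph. Every supply edge lies in a bag, and $\operatorname{cap}(x)\ge\mathrm{OPT}\cdot\operatorname{dem}(x)$ for every cut. Hence
$$\widehat{\operatorname{cap}}(\mu)=\mathbb E\operatorname{cap}(x)\ge\mathrm{OPT}\cdot\mathbb E\operatorname{dem}(x)\ge\frac{\mathrm{OPT}}{2+\varepsilon}\,\widehat{\operatorname{dem}}(\mu).$$

For $k\ge2$, every formulation of $\mathsf{SparsestCut}(n,k)$ is also one of $\mathsf{SparsestCut}(n,2)$. Theorem 2.2 therefore excludes all factors below $2$. ∎

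The rounding also gives a version of the local-to-global embedding theorem [CKR10, Corollary 1.2] with distortion independent of the treewidth.

**Corollary 5.1.** *Suppose that the shortest-path metric of a weighted graph of treewidth $k$ is proportional to $\widetilde{\mathbb P}[x_i\ne x_j]$ for some $\mu\in\mathrm{SA}_{R(k,\varepsilon)}(n)$, with a positive constant of proportionality. Then it embeds into $\ell_1$ with distortion at most $2+\varepsilon$.*

*Proof.* Scale the metric to equal $\widetilde{\mathbb P}[x_i\ne x_j]$. The $\ell_1$-metric $\mathbb P[x_i\ne x_j]$ from Theorem 3.1 agrees with it on edges, and so expands no distance. It contracts distances by a factor of at most $2+\varepsilon$. ∎

We leave open whether a level polynomial in $k$ suffices for factor $2+\varepsilon$, and whether factor exactly $2$ is achievable by uniform polynomial-size LPs when $k\ge3$.

## References

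[Bak94] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[Bla45] D. Blackwell. Finite non-homogeneous chains. *Ann. of Math.* 46, 1945.

[BPR15] G. Braun, S. Pokutta, A. Roy. Strong reductions for extended formulations. arXiv:1512.04932.

[CJLV08] A. Chakrabarti, A. Jaffe, J. R. Lee, J. Vincent. Embeddings of topological graphs: lossy invariants, linearization, and 2-sums. *FOCS*, 2008.

[CKM+21] P. Chalermsook, M. Kaul, M. Mnich, J. Spoerhase, S. Uniyal, D. Vaz. Approximating sparsest cut in low-treewidth graphs via combinatorial diameter. arXiv:2111.06299.

[CKR10] E. Chlamtáč, R. Krauthgamer, P. Raghavendra. Approximating sparsest cut in graphs of bounded treewidth. *APPROX*, 2010. Numbering as in arXiv:1006.3970.

[CMV21] V. Cohen-Addad, T. Mömke, V. Verdugo. A 2-approximation for the bounded treewidth sparsest cut problem in FPT time. arXiv:2111.06163.

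[DS19] Z. Dvořák, J.-S. Sereni. On fractional fragility rates of graph classes. arXiv:1907.12634.

[GTW13] A. Gupta, K. Talwar, D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. *STOC*, 2013. arXiv:1305.1347.

[LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.

[Ope26] OpenAI. $L_1$ embeddings of graphs of bounded treewidth. Preprint, September 2026, github.com/openai/math.

[SA90] H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.

[Sim90] I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.* 72, 1990.

[Son08] I. M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections* 4, 2008.
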